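# Which loadings of a singular value decomposition can be detected in Gaussian noise?

Claude

*Autonomous unpublished manuscript*

**Summary.** The layers of a reduced rank regression are interpreted through the zeros and signs of their singular vectors. We consider a $p\times q$ matrix observed with independent Gaussian errors of variance at most $\sigma^2$, and test whether a given loading of the $k$th singular vector of its mean vanishes, for $k<\min(p,q)$. A closed form test is shown to keep its level in finite samples for every mean matrix, whatever its rank and singular values. We then locate the detection boundary of each individual matrix. There is an explicit function $\sigma_*$ of the singular values and loadings such that the test is powerful when $\sigma$ is a small multiple of $\sigma_*$. When $\sigma$ is a large multiple of $\sigma_*$, every test that keeps its level for all null matrices and all noise levels up to $\sigma$ is nearly powerless. The multiples depend only on the error probabilities. For square matrices the lower bound also covers tests that know the noise level exactly. The test yields signed supports with familywise error control. Regression designs of full column rank with known error covariance are covered at the cost of a condition number.

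*Keywords:* Biclustering; Detection boundary; Likelihood ratio; Minimal hypersurface; Reduced rank regression; Singular value gap

## 1. Introduction

In the reduced rank regression model
$$Y=XC+E,\qquad C=\sum_k d_ku_kv_k^{\mathrm T}, \tag{1.1}$$
each layer of the singular value decomposition (SVD) of the $p\times q$ matrix $C$ is read as a pathway from some predictors to some responses. The scientific question is which variables belong to which pathway. Chen *et al.* (2012) answered it with a penalized estimator and a selection consistency theorem, for fixed dimensions, known rank and a fixed $C$ with distinct singular values. High dimensional estimation and inference were developed by Uematsu *et al.* (2019) and Zheng *et al.* (2025), again for separated singular values. An analyst who reports a layer does not know whether such conditions hold. Nor do sufficient conditions tell us which loadings of a given matrix are within reach.

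We address both points in the model
$$M=\Theta+\sigma Z, \tag{1.2}$$
where $Z$ has independent standard normal entries. This is the biclustering model of Lee *et al.* (2010), and it is the least squares reduction of model (1.1) for an orthonormal design with isotropic Gaussian errors. Other designs are treated in Section 3. For a unit vector $a$, typically a co-ordinate vector, and $k<\min(p,q)$, the hypothesis is that $a^{\mathrm T}u_k(\Theta)=0$. We obtain two results.

(a) The likelihood ratio is itself a valid $p$-value, for every $\Theta$ in the null hypothesis and in every dimension. So is a closed form modification of the Wald statistic.

(b) An explicit number $\sigma_*(\Theta)$, given in equation (2.4), is the noise level up to which the loading can be detected. The closed form test attains it up to a constant. No test that is valid for all null matrices and all smaller noise levels can exceed it by more than a constant, even a test that is tailored to $\Theta$.

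The closest earlier work concerns linear functions of eigenvectors with small gaps (Cheng *et al.*, 2021; Agterberg, 2026). For an $n\times n$ symmetric matrix of rank $r$, Agterberg's normal approximation requires a gap much larger than $\sigma r^{3/2}\log n$ and all non-zero eigenvalues much larger than $\sigma r\sqrt{n\log n}$ in modulus. It gives confidence intervals for non-zero values, which we do not. For testing a zero, our validity statement needs no spectral condition, and our power condition is necessary as well as sufficient.

Validity under weak identification has been obtained for rank hypotheses (Schott, 1984; Guggenberger *et al.*, 2012) and, asymptotically, for a fully specified principal direction (Paindaveine *et al.*, 2020). Likelihood ratios near singularities were studied by Drton (2009), and Andrews and Mikusheva (2016) bounded them through the largest curvature of the null hypothesis. That curvature is unbounded here, and we use instead the vanishing of the mean curvature.

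Our proofs let the noise grow as a Brownian motion. The resulting spectral dynamics are due to Bru (1989), and the flow of squared loadings is the simplest case of that in Bourgade and Yau (2017). Proving minimality by a reflection is a known device for determinantal varieties (Choe and Hoppe, 2018; see also Kozhasov, 2021), and the barrier argument goes back to Calabi (1958). Sums of inverse squared gaps, like those in $\sigma_*$, govern the support of free convolutions (Biane, 1997).

Section 2 defines the test and $\sigma_*$. Section 3 treats supports and regression designs, and Section 4 gives examples. The theorems are stated and proved in Section 5, and Section 6 discusses their limits.

## 2. Testing a single loading

### 2.1. The test statistic

Fix $k$ with $1\le k<\min(p,q)$ and a unit vector $a\in\mathbb R^p$. Right singular vectors are handled by transposition. Let $H$ be the closed cone of matrices having some SVD with $a^{\mathrm T}u_k=0$. It contains every matrix whose $k$th singular value is tied with a neighbour. Let $\rho(M)$ be the Frobenius distance from $M$ to $H$, so that the likelihood ratio is $\exp\{-\rho(M)^2/2\sigma^2\}$.

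For any matrix $M$, let $d_1\ge d_2\ge\dots$ be its singular values, with $d_l=0$ for $l>\min(p,q)$ and $d_0=\infty$. Let $u_1,\dots,u_p$ be a full set of left singular vectors. Write
$$d=d_k,\quad \delta=\min(d_{k-1}-d,\ d-d_{k+1}),\quad w_l=a^{\mathrm T}u_l,$$
$$x_l=d^2-d_l^2,\quad \kappa_l^2=(d^2+d_l^2)/x_l^2 .$$
*Sums over $l$ run over $1\le l\le p$ unless stated otherwise, and they always omit $l=k$.* For $\delta>0$ we shall often use
$$\delta\le d,\qquad |x_l|^{-1}\le\kappa_l^2=\tfrac12\{(d-d_l)^{-2}+(d+d_l)^{-2}\}\le\delta^{-2}. \tag{2.1}$$
Define
$$W=\frac{|w_k|}{(\sum_l w_l^2\kappa_l^2)^{1/2}},\qquad T=\frac{W\delta}{W+(W^2+\delta^2)^{1/2}}, \tag{2.2}$$
with $T=0$ if $\delta=0$ and $T=\delta/2$ if $W=\infty$. The ratio $W/\sigma$ is the delta method Wald statistic. The proposed test of level $\alpha$ rejects when $T(M)>\sigma t$, where $t^2=2\log(1/\alpha)$. Equivalently, it rejects when
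$$W^2(1-2\sigma t/\delta)>\sigma^2t^2 . \tag{2.3}$$
One SVD gives the statistics for all loadings and all layers.

**Lemma 1.** If $\delta>0$, then $\tfrac12\min(W,\delta/\sqrt2)\le T\le\rho\le\min(W,\delta/\sqrt2)$.

*Proof.* The first inequality holds because $T$ increases in $W$, $T/W$ decreases in $W$, and $T/W>1/2$ at $W=\delta/\sqrt2$.

For the second, we may suppose that $\rho<\delta/2$, since $T\le\delta/2$. Let $M-\Delta$ be a nearest point of $H$. By Weyl's inequality its $k$th singular value $e$ is simple and $|e-d|\le\rho$. Let $u\perp a$ and $v$ be the corresponding singular vectors. Adding a small multiple of $uv^{\mathrm T}$ keeps the point in $H$, so $u^{\mathrm T}\Delta v=0$. Hence $z=Mv-eu=\Delta v$ and $y=M^{\mathrm T}u-ev=\Delta^{\mathrm T}u$ satisfy $\|z\|^2+\|y\|^2\le\rho^2$.

Let $\mu_l$ and $z_l$ be the co-ordinates of $u$ and $z$ in the left singular basis of $M$. Let $\nu_l$ and $y_l$ be those of $v$ and $y$ in the right basis, set to 0 for $l>q$. Then $z_l=d_l\nu_l-e\mu_l$ and $y_l=d_l\mu_l-e\nu_l$, so $(d_l^2-e^2)\mu_l=ez_l+d_ly_l$. By expression (2.1),
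$$|\mu_l|\le(1-\rho/\delta)^{-1}\kappa_l(z_l^2+y_l^2)^{1/2}.$$
It follows that $\mu_k^2\ge1-\rho^2/(\delta-\rho)^2$. Applying the Cauchy–Schwarz inequality to $w_k\mu_k=-\sum_lw_l\mu_l$ now gives $W^2(1-2\rho/\delta)\le\rho^2$, which is $T\le\rho$.

For the third, averaging two neighbouring singular values shows that $\rho\le\delta/\sqrt2$. Suppose that $0<W<\infty$, and put
$$\mu_l=-W^2\kappa_l^2w_l/w_k,\qquad \nu_l=2dd_l\mu_l/(d^2+d_l^2),$$
$$u(s)=u_k+s\sum_l\mu_lu_l,\qquad v(s)=v_k+s\sum_{l\le\min(p,q)}\nu_lv_l .$$
Then $a^{\mathrm T}u(1)=0$, both vectors have norm at least 1, and
$$\|Mv(s)-du(s)\|^2+\|M^{\mathrm T}u(s)-dv(s)\|^2=s^2\sum_l\mu_l^2/\kappa_l^2=s^2W^2 .$$
Let $P_s$ and $Q_s$ project onto $u(s)$ and $v(s)$. For $0\le s\le1$, the matrix $P_sMQ_s+(I-P_s)M(I-Q_s)$ is within $W$ of $M$ and has $u(s)$ as a left singular direction. Either its $k$th singular value is tied for some $s$, or by continuity $u(s)$ remains the $k$th direction up to $s=1$. In both cases the path meets $H$. ∎

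### 2.2. The critical noise level

For $M\notin H$, put
$$A=\sum_{l\le p}\frac{d^2}{x_l^2},\qquad A'=\sum_{l\le q}\frac{d^2}{x_l^2},\qquad B=\sum_l\frac{d_l^2}{x_l^2},$$
$$R_1=\sum_l\frac{w_l^2}{w_k^2}\frac{d^2}{x_l^2},\qquad R_2=\sum_l\frac{w_l^2}{w_k^2}\frac{d_l^2}{x_l^2},\qquad R=R_1+R_2=W^{-2}.$$
The *critical noise level* is defined by
$$\sigma_*^{-2}=B+R+\{(A+R_1)(A'+R_2)\}^{1/2}, \tag{2.4}$$
with $\sigma_*=0$ on $H$. The term $R$ is the classical variance of the loading relative to its squared size. The terms $A$, $A'$ and $B$ measure how crowded the rest of the spectrum is around $d_k$.

## 3. Extension to supports and regression designs

### 3.1. Signed supports

Take any fixed list of $J$ loadings, from left or right singular vectors of layers $k<\min(p,q)$. Select those with $T(M)>\sigma t$, where $t^2=2\log(J/\alpha)$ and $\alpha\le1/2$. Theorems 1 and 2 below give the following result, in which $c$ is a universal constant.

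**Corollary 1.** Under model (1.2), the following statements hold for every $\Theta$.

(a) With probability at least $1-\alpha$, every selected loading belongs to a simple singular value of $\Theta$, is non-zero, and has the same sign in $\Theta$ as in $M$, up to one common sign per layer.

(b) With probability at least $1-\alpha$, every listed loading with $\sigma_*(\Theta)\ge c\sigma\sqrt{\log(J/\alpha)}$ is selected.

(c) Any selection rule with familywise error at most $\alpha$, for all means and all noise levels up to $\sigma$, selects a given loading with probability at most $\alpha+c\sigma_*(\Theta)/\sigma$.

### 3.2. Regression designs

Let $X$ be fixed and of full column rank, and let the rows of $E$ be independent $N(0,\Sigma)$ vectors with $\Sigma$ known. The least squares estimator has covariance $\Omega=\Sigma\otimes(X^{\mathrm T}X)^{-1}$. If $\Omega$ is scalar, we have model (1.2) with $\Theta=C$.

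Otherwise, add independent Gaussian noise of covariance $\sigma^2I-\Omega$, with $\sigma^2=\lambda_{\max}(\Omega)$. The validity and power statements then hold for the SVD of $C$. The estimator can also be simulated from model (1.2) with noise variance $\lambda_{\min}(\Omega)$. So the lower bound holds at that variance, for tests that are valid under all covariances below $\Omega$. The two noise variances differ by the condition number of $\Omega$.

No noise need be added if the layers are defined by the SVD of $\Theta=(X^{\mathrm T}X)^{1/2}C\Sigma^{-1/2}$, as in classical reduced rank regression. Predictor $i$ then corresponds to $a\propto(X^{\mathrm T}X)^{-1/2}e_i$.

If $\sigma$ is unknown and an independent $\mathrm{RSS}\sim\sigma^2\chi^2_m$ is available, then $(1+T^2/\mathrm{RSS})^{-m/2}$ is a valid $p$-value. Indeed, under the null hypothesis, theorem 1 gives
$$P(T^2>x\,\mathrm{RSS})\le E\exp(-x\chi^2_m/2)=(1+x)^{-m/2}.$$

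## 4. Examples

### 4.1. Unit rank

For $\Theta=duv^{\mathrm T}$, $k=1$ and $w=a^{\mathrm T}u$, equation (2.4) gives, up to universal constants,
$$\sigma_*\asymp d\min\{|w|,\ (pq)^{-1/4},\ |w|^{1/2}q^{-1/4}\}.$$
The first term is the threshold when $v$ is known. The second is the spectral threshold of Benaych-Georges and Nadakuditi (2012). The third is the cost of estimating $v$ from many responses.

### 4.2. Higher rank

If $\Theta$ has rank $r$, then
$$\sigma_*^{-2}\le 2W^{-2}+r\delta^{-2}+\max(p,q)\,d_k^{-2}.$$
A loading with $W\gg\sigma$ is therefore detected once $\delta\gg\sigma\sqrt r$ and $d_k\gg\sigma\sqrt{\max(p,q)}$. There is no logarithm and no condition on $d_r$. If the other $r-1$ singular values all lie at distance $\delta$ from $d_k$, then $\sigma_*^{-2}\ge(r-1)/(2\delta^2)$, so the factor $\sqrt r$ is necessary. If they are equally spaced, it disappears.

### 4.3. A tie

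Let $p=q=2$, $k=1$, $a=e_1$ and $\Theta=dI$. The tangent cone of $H$ at $I$ is the half-hyperplane $\{\Delta:\Delta_{12}+\Delta_{21}=0,\ \Delta_{11}\le\Delta_{22}\}$. As $d\to\infty$, the law of $\rho^2/\sigma^2$ tends to an equal mixture of $\chi^2_1$ and $\chi^2_2$ (Chernoff, 1954). Thus the usual $\chi^2_1$ calibration of the likelihood ratio fails, and the bound in theorem 1(a) is sharp to within a factor of 2.

## 5. Theoretical properties

We use two conditions.

*Condition 1.* Model (1.2) holds, with $\Theta$ an arbitrary $p\times q$ matrix.

*Condition 2.* The unit vector $a$ and the index $k$, with $1\le k<\min(p,q)$, are fixed.

Throughout, $c,c_1,\dots$ and the constants in $O(\cdot)$ are universal. We write $M_s=\Theta+\sigma Z_s$ for a standard Brownian motion $Z_s$, so that $M=M_1$.

**Theorem 1** (finite sample validity). Assume conditions 1 and 2, and let $t,g\ge0$.

(a) For every $\Theta$,
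$$P\{M_s\in H\text{ for some }s\le1,\text{ and }\rho(M)>\sigma t\}\le e^{-t^2/2}.$$
In particular, if $\Theta\in H$, then $P\{T(M)>\sigma t\}\le P\{\rho(M)>\sigma t\}\le e^{-t^2/2}$.

(b) If $\Theta\in H$, then
$$P\{\rho(M)>\sigma t,\ \delta(M)>\sqrt2\,\sigma g\}\le2\Phi(-t)+e^{-g^2/2}.$$

By part (b) and inequality (2.3), the ordinary Wald test is asymptotically valid, in any dimension, whenever the *sample* gap satisfies $\delta(M)/\sigma\to\infty$ in probability.

Call a test $\phi$ *valid up to $\sigma$* if $E\phi(\Theta'+\sigma'Z)\le\alpha$ for all $\Theta'\in H$ and $0<\sigma'\le\sigma$. Test (2.3) has this property. Because $H$ is a cone, so has every test that has level $\alpha$ at $\sigma$ and satisfies $\phi(bM)\ge\phi(M)$ for $b\ge1$.

**Theorem 2** (detection boundary). Assume conditions 1 and 2.

(a) If $t,z\ge0$ and $\sigma_*(\Theta)\ge c\sigma(1+t+z)$, then $P\{T(M)>\sigma t\}\ge1-e^{-z^2/2}$.

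(b) Every test that is valid up to $\sigma$ satisfies $E\phi(M)\le\alpha+c\,\sigma_*(\Theta)/\sigma$.

**Theorem 3** (exactly known noise level). Assume conditions 1 and 2. Let $\Theta\notin H$, and put $\lambda=\max(A/A',A'/A)$, evaluated at $\Theta$. Every test with level $\alpha$ on $H$ at the single noise level $\sigma$ satisfies
$$E\phi(M)\le\alpha+c\sqrt\lambda\,\sigma_*(\Theta)/\sigma .$$

Here $\lambda=1$ if $p=q$. If $\Theta$ has rank $r<\min(p,q)$, then $\lambda\le1+|p-q|/\{\min(p,q)-r\}$.

In the proofs we take $\sigma=1$, by scaling. The symbol $\mathcal L$ denotes half the Laplacian on $\mathbb R^{p\times q}$, which is the generator of $M_s$.

### 5.1. Spectral dynamics

Put $S=MM^{\mathrm T}$, $\xi_l=d_l^2$ and $\xi=\xi_k$. In the eigenbasis of $S$, the increment of $S$ has drift $qI$ and independent entries on and above the diagonal. Their variance rates are $4\xi_l$ on the diagonal and $\xi_l+\xi_j$ off it. When the $\xi_l$ are distinct, second-order perturbation gives (Bru, 1989)
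$$\mathcal L\xi_l=q+\sum_{j\ne l}\frac{\xi_l+\xi_j}{\xi_l-\xi_j},\qquad \mathcal Lw_l^2=\sum_{j\ne l}\frac{\xi_l+\xi_j}{(\xi_l-\xi_j)^2}(w_j^2-w_l^2), \tag{5.1}$$
$$\nabla\xi_l\cdot\nabla\xi_j=4\xi_l1_{\{l=j\}},\qquad\nabla\xi_j\cdot\nabla w_l=0 .$$
In these formulae $l$ and $j$ range over all of $1,\dots,p$.

When $\delta>0$, write $u=u_k$, $v=v_k$ and $f=w_k$. Let $K$ be the Moore–Penrose inverse of $\xi I-S$, and put $g_1=dKa$ and $g_2=M^{\mathrm T}Ka$. First-order perturbation gives
$$\nabla f=g_1v^{\mathrm T}+ug_2^{\mathrm T},\qquad g_1\perp u,\quad g_2\perp v . \tag{5.2}$$

### 5.2. Proof of theorem 1

Say that a function $\psi$ has an *$m$-barrier* at $x$ if some $C^2$ function dominates $\psi$ near $x$, equals it at $x$, and has Laplacian at most $2m$ at $x$.

*Step 1: ties.* By Mirsky's inequality, $\delta/\sqrt2$ is the distance to the set of matrices whose $k$th singular value is tied. At almost every $M$ the singular values are distinct and positive. There, equation (5.1), applied to $M$ or its transpose, gives
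$$2\mathcal Ld_l=\frac{|p-q|}{d_l}+\sum_{j\ne l,\ j\le\min(p,q)}\Big(\frac1{d_l-d_j}+\frac1{d_l+d_j}\Big).$$
Subtract the expressions for $l$ and $l+1$. The mutual terms contribute $2/(d_l-d_{l+1})$, and every other difference is non-positive. Hence $(d_l-d_{l+1})^2/2$ has Laplacian at most 4.

Choosing $l\in\{k-1,k\}$ to attain $\delta$ gives a 2-barrier for $\delta^2/2$ almost everywhere. Since $\rho\le\delta/\sqrt2$, it is also a 2-barrier for $\rho^2$ wherever equality holds.

*Step 2: the smooth part of $H$.* Let $\mathcal O=\{\rho<\delta/\sqrt2\}$ and $M\in\mathcal O$. A nearest point $\Theta'\in H$ then has a simple $k$th singular value, with vectors $u\perp a$ and $v$. At $\Theta'$ we have $g_1\neq0$, so by equation (5.2) $H$ is an analytic hypersurface near $\Theta'$. Let $D$ be its unit normal. Locally,
$$H=\{\Theta'+F+h(F)D:F\perp D\},\qquad h(0)=0,\quad\nabla h(0)=0,$$
and $M=\Theta'+bD$ with $|b|=\rho(M)$.

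Consider the isometry $\mathcal R(F)=(2uu^{\mathrm T}-I)F(2vv^{\mathrm T}-I)$. It fixes $\Theta'$. It preserves $H$, because its left factor sends $a$ to $-a$. It sends $D$ to $-D$, by equation (5.2). Hence $h(\mathcal RF)=-h(F)$, and the Laplacian of $h$ vanishes at 0.

The function $\{b+s-h(F)\}^2$ dominates $\rho(M+F+sD)^2$, with equality at $(F,s)=0$, where its Laplacian is 2. So $\rho^2$ has a 1-barrier at every point of $\mathcal O$, and a 2-barrier almost everywhere.

*Step 3: comparison.* Let $\psi$ be the squared distance to a non-empty closed set, with an $m$-barrier at almost every point of an open set $\mathcal U$. For $\chi$ bounded, continuous, non-negative and non-decreasing, define
$$F_m(s,y)=E\chi(\|\sqrt y\,e_1+\sqrt s\,\zeta\|^2),\qquad\zeta\sim N(0,I_m).$$
We claim that $F_m\{1-s,\psi(M_s)\}$ is a supermartingale between any two stopping times in $[0,1]$ between which $M_s$ stays in $\mathcal U$.

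For $s>0$ the function $F_m$ is smooth and non-decreasing in $y\ge0$, as the Poisson mixture form of the non-central $\chi^2$ law shows. It satisfies $\partial_sF_m=2y\,\partial_y^2F_m+m\,\partial_yF_m$.

The function $\psi(x)-\|x\|^2$ is an infimum of affine functions, so $\psi$ is semiconcave. Thus $\psi$ is twice differentiable almost everywhere, and $\|\nabla\psi\|^2=4\psi$ at such points. The barrier gives $\mathcal L\psi\le m$ almost everywhere in $\mathcal U$. Consequently $\Psi(s,x)=F_m\{1-s,\psi(x)\}$ satisfies $\partial_s\Psi+\mathcal L\Psi\le0$ almost everywhere in $\mathcal U$.

Now $\Psi$ is locally semiconcave in $x$, and the singular part of the Hessian of such a function is non-positive (Evans and Gariepy (2015), sections 6.3 and 6.4). So the inequality holds in the sense of distributions. Mollification, Itô's formula and bounded convergence prove the claim.

*Step 4: conclusion.* For part (a), apply step 3 to $\rho^2$ with $m=2$, from the hitting time $\tau$ of $H$ until time 1. Let $\chi$ increase to the indicator of $(t^2,\infty)$. On $\{\tau\le1\}$, the conditional probability of $\rho(M)>t$ is at most $P\{(1-\tau)\chi^2_2>t^2\}\le e^{-t^2/2}$.

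For part (b), let $\tau$ be the first time at which $M_s\notin\mathcal O$, truncated at 1. Step 3 with $m=1$ gives $P\{\tau=1,\rho(M)>t\}\le2\Phi(-t)$. On $\{\tau<1\}$ we have $\rho(M_\tau)^2=\delta(M_\tau)^2/2$. Apply step 3 with $m=2$ to $\rho^2$ before $\tau$ and to $\delta^2/2$ after $\tau$. This gives $P\{\tau<1,\delta(M)>\sqrt2g\}\le e^{-g^2/2}$. ∎

### 5.3. The flow of the critical noise level

Off $H$, write $\Xi=\sigma_*^{-2}$ and $\eta=\delta^{-2}+R$. The neighbour of $d$ at distance $\delta$ is at most $2d$, so
$$\delta^{-2}\le9\min(A,A')\le9\Xi,\qquad\eta\le10\,\Xi. \tag{5.3}$$
With lemma 1 this yields
$$\sigma_*/9\le T\le\rho\le(2/\eta)^{1/2}. \tag{5.4}$$
The next lemma is the core of theorem 2. It says that $\sigma_*^2$ decreases along the Brownian path at a rate of order 1, unless the path is already within $O(\sigma_*)$ of $H$.

**Lemma 2.** The function $\sigma_*$ is $c_1$-Lipschitz on $\mathbb R^{p\times q}$ and smooth off $H$, where
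$$-c_1\le\mathcal L\sigma_*^2\le-1+c_1\eta/\Xi .$$

*Proof.* Put $N_i=\|g_i\|^2=f^2R_i$, $U=A+R_1$, $U'=A'+R_2$ and $G=(UU')^{1/2}$. Then $\Xi=B+R+G$.

*Step 1: gradients.* Differentiating with respect to the singular values, and using $d/|x_l|\le\delta^{-1}$ and $d_l/|x_l|\le\delta^{-1}$, gives
$$\|\nabla A\|=O(A/\delta),\qquad\|\nabla A'\|=O(A'/\delta),\qquad\|\nabla B\|=O\{(B+\delta^{-2})/\delta\}.$$
Let a dot denote the derivative in a direction $F$ of unit norm. Then $\dot S=FM^{\mathrm T}+MF^{\mathrm T}$, $|\dot d|\le1$, and
$$\dot K=K(\dot S-\dot\xi I)K-K^2\dot Suu^{\mathrm T}-uu^{\mathrm T}\dot SK^2 .$$
In operator norm, $\|K\|\le1/(d\delta)$, $\|M^{\mathrm T}K\|\le1/\delta$ and $\|M^{\mathrm T}KM\|\le2d/\delta$. Substituting these bounds into the derivatives of $g_1=dKa$ and $g_2=M^{\mathrm T}Ka$ gives
$$\|\dot g_i\|=O\{\delta^{-1}(\|g_1\|+\|g_2\|+|f|/\delta)\}=O(|f|\sqrt\eta/\delta).$$
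Also $\|\nabla f\|=|f|\sqrt R$, by equation (5.2). Since $R_i=\|g_i/f\|^2$, we obtain
$$\|\nabla R_i\|=O\{\sqrt\eta\,(R_i+\delta^{-2})\}. \tag{5.5}$$
By inequality (5.3), it follows that
$$\|\nabla U\|=O(\sqrt\eta\,U),\qquad\|\nabla U'\|=O(\sqrt\eta\,U'),\qquad\|\nabla\Xi\|=O(\sqrt\eta\,\Xi). \tag{5.6}$$

*Step 2: exact identities.* Suppose first that the $\xi_l$ are distinct. We have $\sum_lx_l^{-1}=A-B$ and $A'-A=(q-p)/\xi$. Equation (5.1) gives
$$\mathcal L\xi=1+\xi(A+A'-2B),\qquad\mathcal Lf^2=N_1+N_2-(A+B)f^2,$$
$$\mathcal Lx_l=2\kappa_l^2x_l-2x_l\sum_{j\ne l,k}\frac{\xi_j}{x_j(x_j-x_l)},\qquad\|\nabla x_l\|^2=4\kappa_l^2x_l^2 .$$
For a smooth function $\varphi$, therefore,
$$\mathcal L\sum_lw_l^2\varphi(x_l)=\sum_lw_l^2\Big[\kappa_l^2\{2x_l\varphi'(x_l)+2x_l^2\varphi''(x_l)-\varphi(x_l)\}+\sum_{j\ne l,k}I_{lj}\Big]+f^2\sum_l\kappa_l^2\varphi(x_l),$$
where
$$I_{lj}=\frac{(\xi_l+\xi_j)\{\varphi(x_j)-\varphi(x_l)\}}{(x_j-x_l)^2}-\frac{2x_l\xi_j\varphi'(x_l)}{x_j(x_j-x_l)} .$$
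For the two functions that we need, the poles at $x_j=x_l$ cancel:
$$I_{lj}=-\frac1{x_jx_l}\quad\text{if }\varphi(x)=x^{-1},\qquad I_{lj}=\frac{3\xi_j+\xi_l-2\xi}{x_j^2x_l^2}\quad\text{if }\varphi(x)=x^{-2}.$$
Now $N_1=\xi\sum_lw_l^2x_l^{-2}$, $N_1-N_2=\sum_lw_l^2x_l^{-1}$ and $\nabla\xi\cdot\nabla x_l=4\xi$. Collecting terms gives
$$\mathcal LN_1=(B+A'-A)N_1+AN_2+s_1f^2+\varepsilon_1,$$
$$\mathcal LN_2=BN_2+A'N_1+s_2f^2+\varepsilon_1-\varepsilon_2, \tag{5.7}$$
where
$$s_1=\sum_l\frac{\xi\kappa_l^2}{x_l^2},\qquad s_2=\sum_l\frac{\xi_l\kappa_l^2}{x_l^2},$$
$$\varepsilon_1=\sum_l\frac{w_l^2\xi}{x_l^2}\Big(\frac{9\xi+3\xi_l}{x_l^2}+\frac1\xi-\frac8{x_l}\Big),\qquad\varepsilon_2=\sum_lw_l^2\Big(\frac{\kappa_l^2}{x_l}+\frac1{x_l^2}\Big).$$

On functions of $S$, the operator $\mathcal L$ has coefficients that are affine in $(S,q)$. With $A'=A+(q-p)/\xi$, both sides of equations (5.7) are continuous in $S$ wherever $\xi$ is simple and positive. The identities, and that for $\mathcal Lf^2$, therefore hold whenever $\delta>0$, including the case $p>q$.

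By expression (2.1), $\varepsilon_1=O(N_1/\delta^2)$, $\varepsilon_2=O\{(N_1+N_2)/\delta^2\}$ and $0\le s_1\le A/\delta^2$. Moreover, $\xi_l\kappa_l^2\le\{(d+d_l)/(d-d_l)\}^2\le9\xi/\delta^2$, and only $l\le\min(p,q)$ contribute to $s_2$. Hence $0\le s_2\le9\min(A,A')/\delta^2$.

*Step 3: drifts.* Sum equations (5.7) as $a$ runs over an orthonormal basis. This replaces $(N_1,N_2,f^2)$ by $(A,B,1)$. Transposing $M$ exchanges $A$ and $A'$ and preserves $B$. Thus
$$\mathcal LA=\{2B+A'-A+O(\eta)\}A,\qquad\mathcal LA'=\{2B+A-A'+O(\eta)\}A',$$
$$\mathcal LB=B^2+AA'+O(\eta\Xi).$$
For the last formula we use the orientation in which $A\le A'$.

Next apply the product rule to $N_i=f^2R_i$. Equations (5.5) and (5.7) give
$$\mathcal LR_1=(2B+A')R_1+AR_2+s_1+O\{\eta(R_1+\delta^{-2})\},$$
$$\mathcal LR_2=(2B+A)R_2+A'R_1+s_2+O\{\eta(R_2+\delta^{-2})\}.$$
Since $R\le\eta$, adding these to the formulae for $A$ and $A'$ yields
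$$\mathcal LU=\{2B+A'-A+O(\eta)\}U,\qquad\mathcal LU'=\{2B+A-A'+O(\eta)\}U' .$$
The terms $\pm(A'-A)$, which need not be $O(\Xi)$, cancel in the product $UU'$. With expression (5.6), we obtain $\mathcal LG=\{2B+O(\eta)\}G$. Therefore
$$\mathcal L\Xi=B^2+2BG+AA'+2(A'R_1+AR_2)+s_1+O(\eta\Xi).$$
We have $AA'+A'R_1+AR_2=G^2-R_1R_2$, $B+G=\Xi-R$ and $0\le s_1\le9AA'$. Hence
$$\Xi^2-c\eta\Xi\le\mathcal L\Xi\le c\,\Xi^2 .$$

Finally, $\mathcal L\Xi^{-1}=-\Xi^{-2}\mathcal L\Xi+\Xi^{-3}\|\nabla\Xi\|^2$, which with expression (5.6) gives the two bounds on $\mathcal L\sigma_*^2$. Expressions (5.3) and (5.6) also show that $\|\nabla\sigma_*\|=O(1)$ off $H$. By inequality (5.4), $\sigma_*$ is continuous at $H$, where it vanishes. So it is Lipschitz. ∎

### 5.4. Proof of theorem 2

(a) Stop $M_s$ when $\sigma_*$ first falls to $\epsilon$. Itô's formula and lemma 2 give $\sigma_*(\Theta)^2\le E\sigma_*(M)^2+\epsilon^2+c_1$, and we let $\epsilon\to0$. The Gaussian Poincaré inequality gives $\operatorname{var}\{\sigma_*(M)\}\le c_1^2$. Hence $E\sigma_*(M)\ge\sigma_*(\Theta)-c_2$.

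By Gaussian concentration, $\sigma_*(M)\ge\sigma_*(\Theta)-c_2-c_1z$ with probability at least $1-e^{-z^2/2}$. The claim follows from $T\ge\sigma_*/9$.

(b) Let $\tau$ be the first time at which $M_s$ is outside the open set $\{M\notin H:c_1\eta<\Xi/2\}$. By lemma 2, $\sigma_*(M_{s\wedge\tau})^2+(s\wedge\tau)/2$ is a non-negative supermartingale. Thus
$$E\tau\le2\sigma_*(\Theta)^2,\qquad E\sigma_*(M_\tau)^2\le\sigma_*(\Theta)^2 .$$
At time $\tau$, either $M_\tau\in H$ or $\eta\ge\Xi/(2c_1)$. In both cases inequality (5.4) gives $\rho(M_\tau)\le2\sqrt{c_1}\,\sigma_*(M_\tau)$.

On $\{\tau\le1/2\}$, the conditional law of $M$ given the path up to $\tau$ is $N\{M_\tau,(1-\tau)I\}$. It is within total variation distance $\rho(M_\tau)$ of the law with the same covariance centred at a nearest point of $H$. Under that law, $\phi$ has mean at most $\alpha$. Hence
$$E\phi(M)\le\alpha+E\rho(M_\tau)+P(\tau>1/2)\le\alpha+2\sqrt{c_1}\,\sigma_*(\Theta)+\min\{1,4\sigma_*(\Theta)^2\}.$$
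The last term is at most $2\sigma_*(\Theta)$. ∎

### 5.5. Proof of theorem 3

All quantities are evaluated at $\Theta$. Let $V=\sum_{l\le\min(p,q)}(d-d_l)^{-2}$. By expression (2.1), $B+\min(A,A')\le V$. So
$$\Xi\le B+R+(U+U')/2\le2R+\lambda V .$$
It suffices to bound the power by $\alpha+cR^{-1/2}$ and by $\alpha+cV^{-1/2}$. The first bound follows by comparing $\Theta$ with a nearest point of $H$, since $\rho\le W=R^{-1/2}$.

For the second we hide a tie, using the second-moment method for a Rademacher spike (see Perry *et al.* (2018)). Let $\mathcal I$ be whichever of $\{l<k\}$ and $\{k<l\le\min(p,q)\}$ has the larger value of $L=\sum_{\mathcal I}(d-d_l)^{-2}$, so that $L\ge V/2$. Let $z_l=\pm|d-d_l|^{-1/2}$, with independent random signs, and let $b=\pm1/L$ have the sign of $d-d_l$ on $\mathcal I$. Put
$$\Theta'=\Theta+b\Big(\sum_{\mathcal I}z_lu_l\Big)\Big(\sum_{\mathcal I}z_lv_l\Big)^{\mathrm T}.$$
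The modified block is $\operatorname{diag}(d_l)+bzz^{\mathrm T}$. It has eigenvalue $d$, because $b\sum_{\mathcal I}z_l^2/(d-d_l)=1$. By interlacing, its other eigenvalues are non-negative and stay on their original side of $d$. So the $k$th singular value of $\Theta'$ is tied, and $\Theta'\in H$.

For an independent copy $z'$, the variable $z^{\mathrm T}z'$ is sub-Gaussian with variance proxy $L$. If $L\ge4$, the $\chi^2$-divergence of the resulting null mixture from $N(\Theta,I)$ is
$$E\exp\{(z^{\mathrm T}z')^2/L^2\}-1\le(1-2/L)^{-1/2}-1\le2/L .$$
The power is therefore at most $\alpha+2L^{-1/2}$, a bound that is trivial for $L<4$. ∎

### 5.6. Proof of corollary 1

By theorem 1(a) and a union bound, with probability at least $1-\alpha$ the path $(M_s)_{s\le1}$ avoids the null set of every selected loading. Along such a path the relevant singular value stays simple and positive. The pair $(u_k,v_k)$ can then be continued from $\Theta$ to $M$, and no selected loading passes through 0. This proves part (a).

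Part (b) is theorem 2(a) with $z=t$ and a union bound. Part (c) is theorem 2(b), because selecting a loading is a test of its null hypothesis that is valid up to $\sigma$. ∎

## 6. Discussion

Formula (2.4) replaces the usual separate assumptions on rank, gaps and signal strength by one quantity, which is necessary and sufficient up to constants for a single test. Several restrictions remain.

The lower bounds concern tests that are valid for all null matrices. A procedure that assumes sparsity, and forfeits its level when that assumption fails, may detect weaker loadings. When $A$ and $A'$ are of different orders, we have not determined the boundary for tests that exploit an exactly known noise level. For simultaneous selection, parts (b) and (c) of corollary 1 differ by a factor $\sqrt{\log(J/\alpha)}$.

The finite sample theory uses Gaussian errors with a covariance that is known up to scale. It does not cover the last layer $k=\min(p,q)$, or predictor loadings when $X$ lacks full column rank. For a non-scalar covariance the reflection in Section 5.2 is no longer an isometry of the noise, and it is open whether the condition number in Section 3.2 can be removed.
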